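# EXACT RATES OF INERTIAL SELF-ADAPTIVE CQ ALGORITHMS ON SPLIT EQUALITY AND SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much inertia can accelerate the gradient CQ algorithm with step size $\rho f/(\|\nabla f\|^2+\theta_n)$, where $f$ is half the squared residual, $\rho\in(0,4)$ is fixed and $\theta_n=n^{-\sigma}$. The problem is assumed consistent, and constraints are handled by exact projections or by linearizing smooth nondegenerate level functions. For $0<\sigma\le1$, inertial coefficients bounded by some $\alpha<1$ do not improve the worst-case order $N^{-(1+\sigma)/2}$ of $\min_{n\le N}f(w_n)$. With coefficients in $[0,1]$ the optimal order is $N^{-1-\sigma/2}$. We attain it by a weakly convergent algorithm that uses no operator norm and no line search. For $\sigma>1$, or $\theta_n=0$, no deterministic rule with bounded nonnegative inertial coefficients improves the order $1/N$ on split feasibility problems. In particular, such extrapolation cannot accelerate Polyak's step size on smooth convex functions.

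**Keywords** Split equality problem, split feasibility problem, inertial relaxed gradient CQ algorithm, Polyak step size, lower complexity bound.

**MSC(2020)** 47J25, 65K10, 90C25, 90C60.

## 1. Introduction

Let $C\subset H_1$ and $Q\subset H_2$ be closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The split equality problem (SEP) of Moudafi [15] is:
$$\text{Find } x\in C,\ y\in Q \text{ such that } Ax=By. \tag{1.1}$$
The case $B=I$ is the split feasibility problem (SFP) of Censor and Elfving [7], usually solved by Byrne's CQ algorithm [6]. Both problems have the form
$$\text{Find } w\in S \text{ such that } Gw\in K, \tag{1.2}$$
where $S,K$ are closed and convex and $G$ is bounded and linear. For the SEP take $w=(x,y)$, $S=C\times Q$, $Gw=Ax-By$ and $K=\{0\}$. For the SFP take $S=C$, $G=A$ and $K=Q$. We write $\Omega$ for the solution set and put
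$$f(w)=\tfrac12\operatorname{dist}(Gw,K)^2 .$$

To avoid computing $\|G\|$, López et al. [14] used a step size of Polyak's type [19]. Adding an inertial step [1] and a damping term $\theta_n\ge0$ gives the following scheme. Here $S_n$ is either $S$ or a half-space relaxation of it [21].

---
**Algorithm 1.1.** Inertial form of the algorithm of López et al.

**Initialization:** Choose $w_0,w_1$ and $\rho\in(0,4)$.

**Iterative step:** Compute
$$z_n=w_n+\alpha_n(w_n-w_{n-1}),\qquad w_{n+1}=P_{S_n}[z_n-\tau_n\nabla f(z_n)],\qquad \tau_n=\frac{\rho f(z_n)}{\|\nabla f(z_n)\|^2+\theta_n}.$$

---

Building on Kesornprom et al. [13], Wang, Li and Jiang [20] proposed a version for the SEP with two gradient steps. We state it in the notation of (1.2), with constant $\rho$.

---
**Algorithm 1.2.** The algorithm of Wang et al.

**Initialization:** Choose $w_0,w_1$ and $\rho\in(0,4)$.

**Iterative step:** With $z_n$ and $\tau_n$ as above, compute
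$$u_n=z_n-\tau_n\nabla f(z_n),\qquad w_{n+1}=P_{S_n}[u_n-\varphi_n\nabla f(u_n)],\qquad \varphi_n=\frac{\rho f(u_n)}{\|\nabla f(u_n)\|^2+\theta_n}.$$

---

They proved weak convergence when $\alpha_n\le\alpha<1$ and the inertial steps satisfy a summability condition. The purpose of the inertia is speed, and their evidence for it is a numerical example with $\theta_n=1/n$. This leaves open whether any choice of $\alpha_n$ improves the rate.

The known results do not settle this question. Without inertia, Polyak's step has worst-case order $1/N$; the lower bound is due to He et al. [12]. The methods of Nesterov [17] and of Beck and Teboulle [5] have order $1/N^2$, but they use a Lipschitz constant or backtracking. The accelerated Polyak method of Barré et al. [3] also uses the Lipschitz constant, and that of Goujaud et al. [10] is for unconstrained quadratics. Deng et al. [9] obtain optimal parameter-free rates with a different scheme, which applies a Polyak-type step to an auxiliary sequence.

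In this paper we answer the question for Algorithm 1.2. Let $\theta_n=n^{-\sigma}$ and let the constraints satisfy Assumption 2.1 below. Under the best deterministic rule for choosing $\alpha_n\in[0,\alpha]$, the worst-case value of $\min_{n\le N}f(w_n)$ has the following exact order (Theorem 5.1).

| | $0\le\alpha<1$ | $\alpha=1$ |
|---|---|---|
| $0<\sigma\le1$ | $N^{-(1+\sigma)/2}$ | $N^{-1-\sigma/2}$ |
| $\sigma>1$, or $\theta_n=0$ | $N^{-1}$ | $N^{-1}$ |

Thus $\theta_n$, which appears to be only a protection against division by zero, decides whether acceleration is possible. The best exponent is $3/2$, and it is attained at $\theta_n=1/n$.

The first row is already sharp on split equality problems. The lower bound in the second row uses a split feasibility problem and a sufficiently large bound on the initial distance. It holds for every finite $\alpha$, and also for Algorithm 1.1. It therefore extends the $1/N$ lower bound of [12] from Polyak's method to its inertial versions.

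## 2. Preliminaries

Fix $L>0$ with $L\ge\|G\|^2$, and write $v_n=w_n-w_{n-1}$. A step size of the form $0/0$ is taken to be $0$.

**Assumption 2.1.** $\Omega\ne\emptyset$, and one of the following holds.

(a) $S_n=S$ for all $n$. We put $\kappa=0$.

(b) $S=C\times Q$ with $C=\{\lambda\le0\}$ and $Q=\{\delta\le0\}$. The functions $\lambda,\delta$ are convex, their gradients are $L'$-Lipschitz, and these gradients have norm at least $m'>0$ outside $C$ and $Q$, respectively. As in [20], $S_n=C_n\times Q_n$, where
$$C_n=\{x:\lambda(x_n)+\langle\nabla\lambda(x_n),x-x_n\rangle\le0\}$$
and $Q_n$ is defined in the same way from $\delta$ and $y_n$. We put $\kappa=L'/(2m')$.

The lower bound on the gradient holds, for example, for a bounded set with a Slater point. In case (b), $x_n\in C_{n-1}$ gives $\lambda(x_n)\le\frac{L'}2\|x_n-x_{n-1}\|^2$, and likewise for $\delta$. Hence in both cases
$$S\subset S_n,\qquad \operatorname{dist}(w_n,S_n)\le\kappa\|v_n\|^2\quad(n\ge2). \tag{2.1}$$

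**Definition 2.1.** An *$\alpha$-rule* is a deterministic procedure that selects $\alpha_n\in[0,\alpha]$. It may use the points computed so far (including $w_n$), the values of $f$ at these points, the gradients used in earlier steps, and the sets $S_1,\dots,S_n$.

This covers prescribed schedules, the online safeguard of [20], and the restart tests of [18].

**Lemma 2.1** (see [4]). *The function $f$ is convex, $\nabla f=G^*(I-P_K)G$ is $L$-Lipschitz, and for all $w,w'$ and $w^*\in\Omega$,*
$$\|\nabla f(w)\|^2\le2Lf(w),\qquad f(w')\le2f(w)+L\|w'-w\|^2,\qquad\langle\nabla f(w),w-w^*\rangle\ge2f(w).$$

The next lemma is a form of the basic estimate in [20].

**Lemma 2.2.** *For Algorithm 1.2 and $w^*\in\Omega$,*
$$\|w_{n+1}-w^*\|^2\le\|z_n-w^*\|^2-\frac{4-\rho}{16}\Psi_n,\qquad \Psi_n:=\|w_{n+1}-z_n\|^2+4\tau_nf(z_n).$$

**Proof.** We have $\|u_n-z_n\|^2\le\rho\tau_nf(z_n)$. By Lemma 2.1, the first gradient step lowers the squared distance to $w^*$ by at least $(4-\rho)\tau_nf(z_n)$. In the same way, the second lowers it by at least $(4-\rho)\varphi_nf(u_n)$. The projection lowers it by at least $r^2$, where $r$ is the length of the projection step. Finally,
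$$\Psi_n\le16\tau_nf(z_n)+12\varphi_nf(u_n)+3r^2.\qquad\square$$

Since $\tau_n$ is roughly proportional to $f$, the natural energy contains $f^2$. For $\theta_n>0$ and $w^*\in\Omega$, put
$$E_n=\|v_n\|^2+\frac{2\rho f(w_n)^2}{\theta_n},\qquad D_n=\|w_n-w^*\|^2,\qquad\mu=\frac{4-\rho}{288}.$$

**Lemma 2.3.** *Consider Algorithm 1.2 under Assumption 2.1, with $\theta_n=n^{-\sigma}$, $0<\sigma\le1$ and $\alpha_n\in[0,1]$. There are $\omega_0\in(0,1]$ and $M_0$, depending only on $\rho,L,\kappa$, such that the following hold with $\bar E_{n+1}=\min\{E_{n+1},\omega_0\theta_n\}$.*

*(i) For every $n$,*
$$D_{n+1}-D_n\le\alpha_n(D_n-D_{n-1})+3\alpha_n\|v_n\|^2-\mu\bar E_{n+1}.$$

*(ii) If $n\ge2$ and $E_n\le\omega_0\theta_n$, then*
$$E_{n+1}\le\Big(1+\frac1n\Big)\Big[E_n-(1-\alpha_n^2)\|v_n\|^2+M_0\Big(\frac{E_n}{\theta_n}+\sqrt{E_n}\Big)E_n\Big].$$

**Proof.** We drop the index $n$ and write $w^+=w_{n+1}$, $v^+=v_{n+1}$ and $a=w^+-z=v^+-\alpha_nv$.

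(i) Take $\omega_0\le\min\{\rho/(2L^2),\,2/(\rho L^2)\}$. We claim that
$$\bar E_{n+1}\le18\Psi+2\alpha_n^2\|v\|^2. \tag{2.2}$$
We may assume $\Psi\le\omega_0\theta$. Then $2Lf(z)\le\theta$, since otherwise $\tau\ge\rho/(4L)$ and $\Psi>\rho\theta/(2L^2)$. Thus $2\rho f(z)^2/\theta\le4\tau f(z)$.

Lemma 2.1 gives $f(w^+)^2\le8f(z)^2+2L^2\|a\|^4$, so $2\rho f(w^+)^2/\theta\le8\Psi$. Now (2.2) follows from $\theta_n\le2\theta_{n+1}$ and $\|v^+\|^2\le2\|a\|^2+2\alpha_n^2\|v\|^2$. To obtain (i), combine (2.2) with Lemma 2.2 and the identity
$$\|z-w^*\|^2=D_n+\alpha_n(D_n-D_{n-1})+\alpha_n(1+\alpha_n)\|v\|^2.$$

(ii) Put $\omega=E/\theta\le1$. The constants in $O(\cdot)$ depend only on $\rho,L,\kappa$. By the definition of $E$ and Lemma 2.1, $f(w)$, $f(z)$ and $\|\nabla f(z)\|^2$ are all $O(\theta\sqrt\omega)$. Hence
$$\tau=O(\sqrt\omega),\qquad\|u-z\|^2=O(\theta\omega^{3/2}),\qquad f(u)-f(z)=O(\theta\omega).$$
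Put $F=\tau\nabla f(z)+\varphi\nabla f(u)$ and $T=\tau+\varphi$. It follows that
$$\|F\|^2=O(\theta\omega^{3/2}),\qquad T=\frac{2\rho f(z)}\theta+O(\omega)=O(\sqrt\omega).$$

The vector $\nu=z-F-w^+$ is normal to $S_n$ at $w^+$. By (2.1), $\|\nu\|\le\|v\|+\|F\|+\kappa\|v\|^2=O(\sqrt E)$. Therefore $a=-F-\nu$ has norm $O(\sqrt E)$, and
$$\langle\nu,v^+\rangle\ge-\|\nu\|\operatorname{dist}(w,S_n)\ge-O(E^{3/2}). \tag{2.3}$$

Let $\Delta=f(w^+)-f(w)$. Convexity and the descent lemma give $\langle\nabla f(p),v^+\rangle\ge\Delta-\frac L2\|w^+-p\|^2$ for every $p$. Taking $p=z$ and $p=u$, we get
$$\langle F,v^+\rangle\ge T\Delta-O(\sqrt\omega\,\|a\|^2+\omega E). \tag{2.4}$$

Next put $e=T-2\rho f(w^+)/\theta$. Since $f(w^+)-f(z)=O(\sqrt\theta\,\omega^{1/4}\|a\|)$, we have $\theta e^2=O(\omega E+\sqrt\omega\,\|a\|^2)$. Moreover,
$$T\Delta=\frac\rho\theta\big(f(w^+)^2-f(w)^2\big)+\frac\rho\theta\Delta^2+e\Delta\ge\frac\rho\theta\big(f(w^+)^2-f(w)^2\big)-\frac{\theta e^2}{4\rho}. \tag{2.5}$$

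Insert (2.3)–(2.5) into the identity $\|v^+\|^2-\alpha_n^2\|v\|^2+\|a\|^2=-2\langle F+\nu,v^+\rangle$. This gives
$$\|v^+\|^2+\frac{2\rho f(w^+)^2}\theta+\|a\|^2\le E-(1-\alpha_n^2)\|v\|^2+O(\sqrt\omega\,\|a\|^2+\omega E+E^{3/2}).$$
For small $\omega_0$ the term $\sqrt\omega\,\|a\|^2$ is absorbed by the left side. Since $\theta_n/\theta_{n+1}\le1+1/n$, (ii) follows. $\square$

The last lemma realizes a maximum of affine functions as a smooth SFP.

**Lemma 2.4.** *Let $\mathcal H$ be a family of affine functions on a Hilbert space $H$ with $\|\nabla h\|\le2$, and let $0<\ell<1/2$. Define $Gw=(w,0)\in H\times\mathbb R$ and*
$$K=\big\{(w,s):\ \ell h(w)\le s\sqrt{1-\ell^2\|\nabla h\|^2}\ \text{ for all }h\in\mathcal H\big\}.$$
*Suppose $h\in\mathcal H$ and $q\in H$ satisfy $h(q)>0$ and $h'(q)\le(1-8\ell^2)h(q)$ for all other $h'\in\mathcal H$. Then*
$$f(q)=\tfrac12\ell^2h(q)^2,\qquad\nabla f(q)=\ell^2h(q)\nabla h. \tag{2.6}$$

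**Proof.** The half-spaces defining $K$ have unit normals $n_h=(\ell\nabla h,-\sqrt{1-\ell^2\|\nabla h\|^2})$, and $\langle n_h,n_{h'}\rangle\ge1-8\ell^2$. The projection of $(q,0)$ onto the half-space of $h$ is $(q,0)-\ell h(q)n_h$. It satisfies all the other constraints because $h'(q)\le\langle n_h,n_{h'}\rangle h(q)$. It is therefore the projection onto $K$. $\square$

## 3. Acceleration and weak convergence theorem

We now choose the inertia in Algorithm 1.2 and leave everything else unchanged. The coefficients $j/(j+b)$ and the associated energy estimates go back to [2, 8, 17], and adaptive restarting to [18]. The test below keeps the error term of Lemma 2.3(ii) under control.

---
**Algorithm 3.1.** Restarted inertial relaxed gradient CQ algorithm

**Initialization:** Choose $w_0=w_1$, $\rho\in(0,4)$ and $\sigma\in(0,1]$. Put $\theta_n=n^{-\sigma}$, $b=9000/(4-\rho)$, $\Lambda_1=\Lambda_2=1$ and $\alpha_1=0$. The index $1$ counts as a restart.

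**Iterative step:** For $n\ge2$, let $m<n$ be the latest restart and put $j=n-m$.

- If $jE_n\le1/(n\Lambda_n)$, call $n$ *inertial*, and set $\alpha_n=j/(j+b)$ and $\Lambda_{n+1}=\Lambda_n+jE_n$.
- Otherwise call $n$ a *restart*, and set $\alpha_n=0$ and $\Lambda_{n+1}=\Lambda_n+j/(n\Lambda_n)$.

For every $n\ge1$, compute $w_{n+1}$ by Algorithm 1.2.

---

**Theorem 3.1.** *Under Assumption 2.1, Algorithm 3.1 restarts only finitely often, $\{w_n\}$ converges weakly to a point of $\Omega$, and*
$$f(w_n)=o(n^{-1-\sigma/2}),\qquad\|w_n-w_{n-1}\|=o(n^{-1}).$$
*In case (b), the positive parts of $\lambda(x_n)$ and $\delta(y_n)$ are $o(n^{-2})$. Moreover, if $\operatorname{dist}(w_1,\Omega)\le R$, then*
$$\min_{n\le N}f(w_n)\le MN^{-1-\sigma/2}\qquad(N\ge1),$$
*where $M$ depends only on $\rho,L,\kappa,R$.*

**Proof.** Fix $w^*\in\Omega$. The letter $M$ denotes constants depending only on $\rho,L,\kappa$ and an upper bound for $D_1$. Note that each increment of $\Lambda_n$ is at most $1$.

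*Step 1: a first bound.* Consider a run that begins at a restart $m$ and ends at the next restart $m+J$, where $J\le\infty$. For $n=m+j$, put
$$\Phi_j=j(D_n-D_{n-1})+(b-1)D_n.$$
Multiplying Lemma 2.3(i) by $j+b$ gives
$$\Phi_{j+1}\le\Phi_j+3j\|v_n\|^2-\mu(j+b)\bar E_{n+1}\qquad(0\le j<J). \tag{3.1}$$
Hence $\Phi_j\le(b-1)(D_m+\Lambda_n-\Lambda_m)$. Since $D_n$ is a convex combination of $\Phi_j/(b-1)$ and $D_{n-1}$, induction gives $D_n\le D_m+\Lambda_n-\Lambda_m$. Adding over the runs, we obtain
$$D_n\le D_1+\Lambda_n,\qquad\Phi_j\le(b-1)(D_1+\Lambda_n). \tag{3.2}$$
At an inertial index we have $j^2E_n\le1$. Since $D_n-D_{n-1}\ge-2\|v_n\|\sqrt{D_n}-\|v_n\|^2$, it follows that
$$\Phi_j\ge-2\quad\text{if $n$ is inertial}. \tag{3.3}$$

*Step 2: a Lyapunov function.* Choose $\Lambda^*\ge4/\omega_0$ with $M_0(1/\Lambda^*+1/\sqrt{\Lambda^*})\le1$. Let $n=m+j$ be inertial with $\Lambda_n\ge\Lambda^*$. Since $\theta_n\ge1/n$ and $j\le n$,
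$$\frac{E_n}{\theta_n}\le\frac1{j\Lambda^*},\qquad\sqrt{E_n}\le\frac1{j\sqrt{\Lambda^*}}.$$
Lemma 2.3(ii) now yields
$$E_{n+1}\le\Big(1+\frac3j\Big)E_n-\frac b{j+b}\|v_n\|^2. \tag{3.4}$$
In particular, $\bar E_n=E_n$ and $\bar E_{n+1}=E_{n+1}$. For $j\ge1$, define
$$\mathcal L_j=\Phi_j+(j+b-1)\Big(\frac{3(j-1)}b+\mu\Big)\bar E_{m+j}.$$
Add $3j(j+b)/b$ times (3.4) to (3.1). We have
$$(j+3)(j+b)-(j-1)(j+b-1)\le5(j+b-1)$$
and $15/b\le\mu/2$. Therefore
$$\mathcal L_{j+1}\le\mathcal L_j-\frac\mu2\,jE_n. \tag{3.5}$$

*Step 3: $\Lambda_n$ is bounded.* We may assume that there is a first index $n_0$ with $\Lambda_{n_0}\ge\Lambda^*$. Then $\Lambda_{n_0}\le\Lambda^*+1$. If $n_0$ is inertial, (3.2) shows that $\mathcal L_j\le M$ at $n_0$. By (3.3) and (3.5), $\Lambda_n$ then grows by at most $M$ during the rest of this run. Let $m_0$ be the first restart with $m_0\ge n_0$; if there is none, we are done. We have $\Lambda_{m_0+1}\le M$, and $D_{m_0}\le M$ by (3.2).

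Consider a run beginning at $m\ge m_0$, and put $W_j=\sum_{i=1}^ji\bar E_{m+i}$. By (3.1), $\mathcal L_1\le(b-1)D_m$. So (3.5) gives
$$\Phi_j\le(b-1)D_m-\frac\mu2W_j\qquad(1\le j\le J). \tag{3.6}$$
Suppose $J<\infty$. With $\Delta_j=D_m-D_{m+j}$, inequality (3.6) reads
$$(j+b-1)\Delta_j\ge j\Delta_{j-1}+\frac\mu2W_j.$$
Solving this recursion and keeping only the terms with $i\ge J/2$, we get
$$\Delta_J\ge\frac\mu2\sum_{i=\lceil J/2\rceil}^J\frac{W_i}{i+b-1}\prod_{l=i+1}^J\frac l{l+b-1}\ge\frac{\mu e^{-b}}{4b}\,W_{\lceil J/2\rceil}. \tag{3.7}$$

At the restart $n=m+J$, we have both $1/(n\Lambda_n)<JE_n$ and $1/(n\Lambda_n)\le\omega_0\theta_{n-1}$. Thus $1/(n\Lambda_n)\le J\bar E_n$. Also, (3.4) gives $\bar E_{m+l}\le64\bar E_{m+i}$ whenever $J/4\le i\le l\le J$. Consequently
$$\Lambda_{m+J+1}-\Lambda_{m+1}\le W_{J-1}+J^2\bar E_{m+J}\le MW_{\lceil J/2\rceil}\le M(D_m-D_{m+J}).$$
These inequalities telescope. A final infinite run adds at most $M(D_m+1)$, by (3.3) and (3.6), and $D_m\le D_{m_0}$. Hence $\Lambda_\infty:=\sup_n\Lambda_n\le M$.

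*Step 4: the rates.* Let $1=m_1<m_2<\cdots$ be the restarts. The update of $\Lambda_n$ shows that
$$\sum_k\Big(1-\frac{m_k}{m_{k+1}}\Big)\le\Lambda_\infty^2. \tag{3.8}$$
If there were infinitely many restarts, then $\prod_km_k/m_{k+1}=0$, which contradicts (3.8).

In the final run, $E_n=O(n^{-2})$ and $\sum_nnE_n<\infty$. Lemma 2.3(ii) gives $E_{n+1}\le(1+M/n)E_n$ for large $n$. Therefore
$$n^2E_n\le M\sum_{n/2\le k\le n}kE_k\to0.$$
This proves the rates for $f(w_n)$ and $v_n$. The rates for $\lambda$ and $\delta$ follow from the estimate preceding (2.1).

For the uniform bound, cut $[1,N+1]$ at the restarts. Call a piece $[m,\hat m]$ long if $\hat m\ge3m$. For any other piece, $\log(\hat m/m)\le3(1-m/\hat m)$. By (3.8), the pieces that are not long have total logarithmic length at most $\Gamma=3\Lambda_\infty^2+2$.

If $N+1\le e^\Gamma$, the bound follows from $f(w_1)\le LD_1/2$. Otherwise there is a long piece with $\hat m\ge e^{-\Gamma}(N+1)$. The index $n=\hat m-1$ is inertial, and $n\ge j\ge\hat m/3$. So $E_n\le9/\hat m^2$, and
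$$f(w_n)\le\sqrt{\theta_nE_n/(2\rho)}\le MN^{-1-\sigma/2}.$$

*Step 5: weak convergence.* In the final run, Lemma 2.3(i) gives
$$(j+b)[D_{n+1}-D_n]_+\le j[D_n-D_{n-1}]_++3jE_n.$$
Summing shows that $\sum_n[D_{n+1}-D_n]_+<\infty$. Thus $\lim_n\|w_n-w^*\|$ exists for every $w^*\in\Omega$. Every weak cluster point lies in $\Omega$, because $S$ is weakly closed and $f,\lambda,\delta$ are weakly lower semicontinuous. Opial's lemma [4] completes the proof. $\square$

## 4. Lower bound theorems

We next show that summable damping rules out acceleration. Resisting oracles built from maxima of affine functions are due to Nemirovsky and Yudin [16], and their smoothing is used in [11].

The idea here is that Polyak's step is much longer than the width of the smoothing, so the method behaves as on a nonsmooth function. Auxiliary coordinates select one affine function at each step, and the oracle cancels the inertia in these coordinates after they have been used.

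**Theorem 4.1.** *Let $\rho\in(0,4)$ and $0\le\alpha<\infty$. Let $\{\varepsilon_n\}$ be nonincreasing and summable, with $\varepsilon_1>0$ and $0\le\theta_n\le\varepsilon_n$. For every $\alpha$-rule in Algorithm 1.1 or Algorithm 1.2, there are an SFP in a separable Hilbert space $H$, with $S_n=S=H$ and $\|G\|=1$, and a starting point $w_0=w_1$ such that*
$$\operatorname{dist}(w_1,\Omega)^2\le M\sum_n\varepsilon_n,\qquad f(w_n)\ge\varepsilon_n\quad\text{for all }n.$$
*The constant $M$ depends only on $\rho$ and $\alpha$.*

**Proof.** Let $\eta\in(0,1)$. We shall require $\eta$ to be small finitely many times, always in terms of $\rho$ and $\alpha$ alone. Put $\ell^2=\rho\eta^3/720$, and define positive numbers $d_k$ by
$$d_1^2=2\ell^{-4}\varepsilon_1,\qquad d_{k+1}^2=\max\{d_k^2/4,\ 2\ell^{-4}\varepsilon_{\lceil(k+1)/2\rceil}\}.$$
Then $d_k/2\le d_{k+1}\le d_k$ and $\sum_kd_k^2\le6\ell^{-4}\sum_n\varepsilon_n$.

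Let $H$ be the space of square-summable sequences with coordinates $(\xi_k)_{k\ge1}$ and $(\zeta_l)_{l\ge0}$. Put $X(w)=\sup_k\xi_k(w)$ and $t_0=d_1$. The starting point has $\xi_k=d_k$, $\zeta_0=\eta^2t_0$, and $\zeta_l=0$ for $l\ge1$.

*Step 1: the oracle.* Number all gradient steps by $i=1,2,\dots$, and let $q_i$ be the point at which step $i$ is taken. If $q_i=z_n$, *stage $i$* consists of the points $w_n$ and $z_n$. If $q_i=u_n$, it consists of $u_n$ alone.

We build a family $\mathcal H$ as the algorithm runs. At each point we declare one function $h\in\mathcal H$ to be *leading*, and we answer by (2.6). At $w_n$ only the value is announced. Step $i$ then moves $q_i$ to $q_i-t_i\nabla h$, where
$$t_i=\frac{\rho\,h(q_i)}{2\big(\|\nabla h\|^2+\theta_n\ell^{-4}h(q_i)^{-2}\big)}. \tag{4.1}$$

If $q_i=z_n$, let $p_i$ be the part of $v_n$ in the coordinates $\zeta_0,\dots,\zeta_{i-2}$. If $q_i=u_n$, let $p_i=0$. Define
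$$\psi_i(w)=\eta\,\zeta_{i-1}(w)-\eta^2\zeta_i(w)+c_i\langle p_i,w-w_n\rangle,\qquad\gamma_i=\eta^3t_{i-1}/3.$$
The number $c_i\ge0$ will be chosen so that
$$c_i\|p_i\|\le1,\qquad t_ic_ip_i=\alpha_np_i. \tag{4.2}$$
Thus step $i$ cancels the inertial move in the coordinates $\zeta_0,\dots,\zeta_{i-2}$.

Let $k$ be the least index maximizing $\xi_k$ at the first point of the stage. Add $h=\xi_k+\psi_i$ to $\mathcal H$ and let it lead throughout the stage, with one exception. If $q_i=z_n$ and $X(z_n)-\xi_k(z_n)>2\gamma_i$, let $k'$ be the least maximizing index at $z_n$. Then we also add $\tilde h=\xi_{k'}+\psi_i-\gamma_i$ and let it lead at $z_n$.

All these functions have $1\le\|\nabla h\|^2\le4$. The value announced at $w_n$ depends on neither $\alpha_n$ nor $c_i$. So the rule can select $\alpha_n$ first, and we select $c_i$ afterwards.

*Step 2: the coordinates $\xi_k$.* Each gradient step lowers one of them. Since $\alpha_n\ge0$, all of them are nonincreasing along the computed points. The coordinates changed before step $i$ form an initial segment $\{1,\dots,\nu\}$ with $\nu<i$. Put $s_i=d_{\nu+1}$ and $s_0=s_1$.

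If $\nu\ge1$, coordinate $\nu$ was maximal, with value $d_\nu$, at a point of the stage in which it was first changed. Hence
$$s_i\le X\le2s_i\ \text{ at stage }i,\qquad s_{i-1}/2\le s_i\le s_{i-1},\qquad s_i\ge d_i. \tag{4.3}$$
Since $i\le2n$ in iteration $n$, we also have
$$\theta_n\le\varepsilon_n\le\ell^4s_i^2/2. \tag{4.4}$$

*Step 3: the coordinates $\zeta_l$.* We prove by induction that (4.2) can be met and that
$$3\gamma_i\le\psi_i\le s_i\ \text{ at stage }i,\qquad\rho s_i/10\le t_i\le6s_i. \tag{4.5}$$
As long as (4.2) and (4.5) hold, consecutive $t_i$ are comparable, with constants depending only on $\rho$. The coordinate $\zeta_l$ then evolves as follows.

1. It vanishes at all stages $\le l$.
2. At stage $l+1$ it lies in $[\eta^2t_l,(1+\alpha)\eta^2t_l]$.
3. Step $l+1$, belonging to iteration $n$ say, subtracts $\eta t_{l+1}$. For small $\eta$, the result is a number $r_l\in[-\eta t_{l+1},-\eta t_{l+1}/2]$. This value is kept up to $w_{n+1}$, and $\zeta_l(v_{n+1})\in[-\eta t_{l+1},0)$.
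4. At $z_{n+1}$ it equals $r_l+\alpha_{n+1}\zeta_l(v_{n+1})$. By (4.2), the next step returns it to $r_l$, where it stays forever.

Suppose (4.2) and (4.5) hold before step $i$. Then $p_i$ has at most two nonzero entries, they are negative, and $\|p_i\|\le36\eta s_i$. For any $c_i\ge0$ with $c_i\|p_i\|\le1$, we have at stage $i$
$$3\gamma_i\le\psi_i\le(1+\alpha)\eta^3t_{i-1}+\alpha\|p_i\|\le s_i,$$
provided $\eta$ is small. At each point of the stage, the leading function therefore satisfies
$$X+\gamma_i\le h\le3s_i. \tag{4.6}$$
Now (4.1), (4.3) and (4.4) give the bounds on $t_i$ in (4.5).

It remains to meet (4.2). If $p_i=0$, take $c_i=0$. Otherwise $c_it_i$ is a continuous function of $c_i\in[0,1/\|p_i\|]$. It vanishes at $0$, and at the right endpoint it is at least $\rho/(360\eta)$, which is at least $\alpha$ for small $\eta$. So some $c_i$ gives $c_it_i=\alpha_n$. The induction is complete.

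*Step 4: the answers are consistent.* We claim that $\psi_i\le0$ at every stage other than $i$.

At earlier stages, $\zeta_{i-1}=\zeta_i=0$. Each coordinate $\zeta_l$ in the support of $p_i$ is at least $r_l=\zeta_l(w_n)$ there. Since the entries of $p_i$ are nonpositive, $\langle p_i,w-w_n\rangle\le0$.

At later stages, $\langle p_i,w-w_n\rangle=0$, while $\zeta_{i-1}\le-\eta t_i/2$ and $\zeta_i\ge-(1+\alpha)\eta t_{i+1}$. So for small $\eta$,
$$\psi_i\le-\eta^2t_i/2+(1+\alpha)\eta^3t_{i+1}\le0.$$
This proves the claim.

At a point of stage $i$, every function from another stage is therefore at most $X$. By (4.6), it lies at least $\gamma_i$ below the leading function. If stage $i$ has two functions, the one that is not leading is also lower by at least $\gamma_i$, by construction. Finally,
$$\gamma_i\ge\rho\eta^3s_i/30=24\ell^2s_i\ge8\ell^2h.$$
By Lemma 2.4, the SFP defined by the complete family $\mathcal H$ gives exactly the announced answers.

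The origin is a solution. Indeed, $\psi_i(0)=-c_i\langle p_i,w_n\rangle\le0$, because both vectors are negative on the support of $p_i$. Hence $\operatorname{dist}(w_1,\Omega)^2\le2\sum_kd_k^2$. By (4.3), (4.4) and (4.6), $f(w_n)\ge\ell^2s_i^2/2\ge\varepsilon_n$. $\square$

**Remark 4.1.** For $\rho=1$ and $\theta_n=0$, Algorithm 1.1 is Polyak's method with extrapolation, applied to a convex function with $1$-Lipschitz gradient and minimum $0$.

An error bound does not restore acceleration. Take $\varepsilon_n=1$ for $n\le N$ and $\varepsilon_n=0$ afterwards, and keep only the functions of the first $N$ iterations. Lowering $\xi_1,\dots,\xi_{2N}$ by $\max_h[h(w)]_+$ turns any $w$ into a solution. Therefore
$$\operatorname{dist}(w,\Omega)^2\le4N\ell^{-2}f(w)\quad\text{for all }w.$$
Yet $f(w_n)\ge f(w_1)/9$ for $n\le N$, by (4.3) and (4.6). So the number of iterations needed is at least proportional to the error-bound constant, rather than to its square root.

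Large damping limits the rate for a simpler reason.

**Theorem 4.2.** *Let $\{\theta_n\}\subset(0,1]$ be nonincreasing, let $0\le\alpha\le1$, and put $\chi=\min\{N,1/(1-\alpha)\}$. There is a scalar SEP with $\|G\|\le1$ and $\operatorname{dist}(w_1,\Omega)=1$ on which Algorithm 1.2, with any coefficients $\alpha_n\in[0,\alpha]$, satisfies*
$$\min_{n\le N}f(w_n)\ge\frac1{23}\sqrt{\frac{\theta_N}{N\chi}}.$$

**Proof.** Take $C=Q=\mathbb R$, $B=0$, $A=\sqrt\beta$ and $x_0=x_1=1$, where $\beta^2=\theta_N/(8N\chi)$. Then $f=\beta x^2/2$. For $n\le N$, a gradient step from a point of $[0,1]$ moves to the left by at most $2\beta^2/\theta_N=1/(4N\chi)$. By induction, all computed points remain in $[1/2,1]$, and
$$0\le x_n-x_{n+1}\le\frac{1+\alpha+\dots+\alpha^{n-1}}{2N\chi}\le\frac1{2N}\qquad(n\le N).$$
Thus $f(w_n)\ge\beta/8$ for $n\le N$. $\square$

## 5. Exact rates

Let $\mathcal P(R)$ be the class of problems (1.2), together with starting points $w_0=w_1$, that satisfy Assumption 2.1 with $\|G\|\le1$, $\kappa\le1$ and $\operatorname{dist}(w_1,\Omega)\le R$. For Algorithm 1.2 with given $\rho$ and $\{\theta_n\}$, define
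$$\mathcal R_N=\inf_{\alpha\text{-rules}}\ \sup_{\mathcal P(R)}\ \min_{n\le N}f(w_n).$$

**Theorem 5.1.** *Fix $\rho\in(0,4)$ and $R\ge1$.*

*(i) Let $\theta_n=n^{-\sigma}$ with $0<\sigma\le1$. Then $\mathcal R_N\asymp N^{-(1+\sigma)/2}$ if $\alpha<1$, and $\mathcal R_N\asymp N^{-1-\sigma/2}$ if $\alpha=1$. The same holds when the class is restricted to split equality problems.*

*(ii) Let $\{\theta_n\}$ be nonnegative, nonincreasing and summable, and let $\alpha<\infty$. If $R$ is large enough in terms of $\rho$, $\alpha$ and $\sum\theta_n$, then $\mathcal R_N\asymp N^{-1}$.*

*(iii) For every nonincreasing $\{\theta_n\}\subset[0,1]$, every $\alpha\le1$ and all sufficiently large $R$,*
$$\limsup_{N\to\infty}\,N^{3/2}(\log N)\,\mathcal R_N>0.$$

**Proof.** Without inertia, Lemmas 2.1 and 2.2 give
$$\sum_n\frac{f(w_n)^2}{2f(w_n)+\theta_n}\le\frac{4R^2}{\rho(4-\rho)}.$$
So some $n\in[N/2,N]$ satisfies $f(w_n)=O\big(1/N+\sqrt{\theta_n/N}\big)$. This gives the upper bound in (i) for $\alpha<1$. It also gives the upper bound in (ii), where $\theta_n=O(1/n)$. For $\alpha=1$ in (i), use Theorem 3.1.

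The lower bounds in (i) are Theorem 4.2. For (ii), apply Theorem 4.1 with $\varepsilon_n=\theta_n+1/N$ for $n\le N$ and $\varepsilon_n=\theta_n$ afterwards.

For (iii), use (ii) if $\sum\theta_n<\infty$. Otherwise $\theta_N\ge1/(N\log^2N)$ for infinitely many $N$, and Theorem 4.2 applies. $\square$

**Remark 5.1.** We have not optimized the constants in Section 3. At $\sigma=1$, however, a long transient cannot be avoided. Apply Theorem 4.1 with $\varepsilon_n=1/n$ for $n\le N$, replacing the later $\theta_n$ and $\varepsilon_n$ by $0$. This gives $\mathcal R_N\ge1/N$ whenever $M(1+\log N)\le R^2$. Acceleration can therefore be delayed for a number of iterations exponential in $R^2$.

**Remark 5.2.** The barrier $3/2$ concerns prescribed nonincreasing damping. If $\theta_n$ is tuned online, it can produce any step shorter than Polyak's. Algorithm 1.1 with exact projections can then imitate the method of [5].

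## 6. Conclusions

For consistent problems with exact projections or smooth nondegenerate level functions, we have obtained three results.

1) With $\theta_n=n^{-\sigma}$ and $0<\sigma\le1$, inertia bounded by $\alpha<1$, as in the weak convergence theorem of [20], leaves the worst-case order of Algorithm 1.2 unchanged.

2) Allowing $\alpha_n$ to approach $1$ gains exactly a factor of order $\sqrt N$ in that range. Algorithm 3.1 realizes this gain and converges weakly. For the SEP with $\theta_n=1/n$, it gives $\|Ax_n-By_n\|^2=o(n^{-3/2})$.

3) With nonincreasing summable damping, and in particular with Polyak's original step, no $\alpha$-rule improves the order $1/N$ on split feasibility problems.

We do not determine the optimal order for $\alpha>1$ with $\sigma\le1$, or for summable damping when $f$ is required to be quadratic. Nonsmooth level functions and the viscosity algorithm of [20] are also not covered.
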